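# How Robust Can a Loss Depth Be? Sharp Limits for Linear Classifiers with Monotone Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Castellanos and Mozharovskyi (2025) define the depth of a point as the smallest risk of a classifier separating it from the data, and leave the study of more robust classifiers open. We determine how robust the deepest point can be under Huber contamination, in dimension $d\ge2$, for linear classifiers with a free intercept and non-increasing, uniformly continuous margin losses. The clean distribution is assumed to give no mass to hyperplanes, and to have a mean if the loss is unbounded. Every unbounded loss has breakdown point zero. Without regularisation, we compute the breakdown point of every loss and show that it never exceeds that of Tukey's median. At spherical distributions with a positive, continuous, unimodal marginal density, we also compute the maximum bias. This gives a necessary and sufficient condition for Tukey's median to have the smallest bias among the unregularised depths. The condition holds for Gaussian and Student distributions and fails for some Gaussian scale mixtures. Regularisation helps up to a sharp limit: at the same spherical distributions, the infimum of the maximum bias is exactly twice that of the univariate median. Finally, a non-monotone loss shows that monotonicity is needed for the breakdown bound.

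## 1 Introduction

A data depth ranks points by their centrality in a distribution, and its deepest point serves as a multivariate median. For the halfspace depth (Tukey, 1975), the robustness of this median is well understood. Its breakdown point is $1/3$ at continuous symmetric distributions in dimension at least two (Donoho and Gasko, 1992). Liu et al. (2017) found the exact value for samples in general position, and Chen and Tyler (2002) computed the maximum bias. Projection medians reach breakdown point $1/2$ (Adrover and Yohai, 2002; Zuo, 2003), as does a minimum-distance estimator built on halfspaces (Zhu et al., 2020). The benchmark for bias is the univariate median, which no translation equivariant estimator can beat at a symmetric unimodal model (Huber, 1964; He and Simpson, 1993).

Castellanos and Mozharovskyi (2025) observed that the halfspace depth is the best zero-one risk of a linear classifier that labels the distribution positively and the point negatively. Changing the loss or the classifiers gives their family of *loss depths*. Earlier extensions of the halfspace depth, and a different link with classifiers, appear in Zhang (2002) and Gao et al. (2019). Loss depths are motivated by resistance to contamination, but no breakdown point or maximum bias is given for them, and more robust classifiers are left for future work. Classification offers many candidates, such as the ramp and truncated hinge losses (Collobert et al., 2006; Wu and Liu, 2007). We ask how much can be gained from the best one.

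We answer this for linear classifiers and monotone margin losses, under the assumptions of section 2. In section 3 we obtain a formula for the breakdown point. It shows that no unregularised loss improves on the halfspace depth, at any distribution that gives no mass to hyperplanes. In section 4 we compute the maximum bias at spherical unimodal distributions and optimise it over the loss. Without regularisation, we characterise the distributions at which Tukey's median is optimal, a multivariate counterpart of Huber's theorem. With regularisation, the optimal value is twice Huber's bound. In section 5 we pass the breakdown barrier $1/3$ with an affine invariant depth whose loss is not monotone.

All our lower bounds use a single remote Gaussian cluster, the kind of contamination used in the experiments of Castellanos and Mozharovskyi. They apply to every deepest point, so no rule for breaking ties avoids them.

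**Notations.** Throughout, $d\ge2$ and $\infty\cdot0=0$. The halfspace depth is $HD(z|Q)=\inf_{\|u\|=1}Q\{x:\langle u,x-z\rangle\le0\}$. For a unit vector $e$, let $e^+=\{w:\langle w,e\rangle\ge0\}$ and $e^\perp=\{w:\langle w,e\rangle=0\}$. The standard normal distribution function is $\Phi$. For $\tau>0$, the function $r_\tau$ equals $1$ on $(-\infty,0]$, equals $0$ on $[\tau,\infty)$, and is linear in between.

## 2 Loss depths under contamination

We write a linear classifier as $x\mapsto\langle w,x-z\rangle+t$, so that $t$ is its value at the point $z$. A margin loss charges $\ell(y\hat y)$ for predicting $\hat y$ when the label is $y\in\{-1,1\}$.

**Definition 2.1.** Fix $W\in(0,\infty]$ and $\lambda\ge0$. For a measure $\mu$ on $\mathbb R^d$ of mass at most one, let
$$
\Gamma_\mu(z;w,t)=\frac12\int\ell(\langle w,x-z\rangle+t)\,d\mu(x)+\frac12\ell(-t)+\lambda\|w\|^2. \tag{1}
$$
The *loss depth* $D(z|\mu)$ is the infimum of (1) over $\|w\|\le W$ and $t\in\mathbb R$. It is *unregularised* if $W=\infty$ and $\lambda=0$. For a closed cone $\mathcal C$, we write $D_{\mathcal C}(z|\mu)$ for the infimum restricted to $w\in\mathcal C$.

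For $\lambda=0$ this is the loss depth of Castellanos and Mozharovskyi. For $\lambda>0$ it is their variant that keeps the penalty in the value. We leave the intercept out of the norm, which makes the deepest point translation equivariant. Unregularised depths are affine invariant.

**Assumption L.** The loss $\ell$ is non-increasing and uniformly continuous, and $\ell(0)>\ell(+\infty)=0$. We put $M=\ell(-\infty)\in(0,\infty]$.

**Assumption Q.** The clean distribution $Q$ gives no mass to hyperplanes. If $M=\infty$, it has a finite mean.

Both assumptions are in force everywhere except in section 5. Assumption L covers the hinge, logistic, ramp and sigmoid losses, and their truncations from above.

**Definition 2.2.** For $\varepsilon\in(0,1)$, let $B(\varepsilon)$ be the supremum of $\|z\|$ over all distributions $H$ and all maximisers $z$ of $D(\cdot|(1-\varepsilon)Q+\varepsilon H)$. The *breakdown point* is $\varepsilon^*=\inf\{\varepsilon:B(\varepsilon)=\infty\}$. When $Q$ is symmetric about the origin, $B$ is the *maximum bias*.

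Maximisers exist whenever the loss is bounded or the contaminated distribution has a mean (Appendix A.1). Unless stated otherwise, $\mu=(1-\varepsilon)Q$ denotes the clean part of $P=\mu+\varepsilon H$. Since $0\le\ell\le M$,
$$
D(z|\mu)\le D(z|P)\le D(z|\mu)+\varepsilon M/2. \tag{2}
$$

The following two elementary facts identify the depths that we want to improve on.

**Proposition 2.3.** *For the logistic or hinge loss and any distribution $P$ with mean $m$, the unique deepest point is $m$. This remains true if the intercept is included in the norm, or if the penalty is dropped from the value after minimisation.*

*Proof.* At $z=m$, Jensen's inequality shows that every classifier has risk at least $\frac12\ell(t)+\frac12\ell(-t)\ge\ell(0)$. The zero classifier attains this value. At $z\ne m$, the classifier $x\mapsto\delta\langle m-z,x\rangle$ has penalised risk $\ell(0)+\frac\delta2\ell'(0)\|m-z\|^2+o(\delta)$, which is below $\ell(0)$ for small $\delta>0$. ∎

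So the median of the logistic regression depth, regularised or not, is the mean.

**Proposition 2.4.** *For an unregularised depth, any measure $\mu$ of mass at most one, and any closed cone $\mathcal C\neq\{0\}$,*
$$
D_{\mathcal C}(z|\mu)\le\inf_{u\in\mathcal C,\ \|u\|=1}\frac M2\,\mu\{x:\langle u,x-z\rangle\le0\}. \tag{3}
$$
*Equality holds for the ramp loss $\ell=r_1$, whose depth is therefore $HD/2$.*

*Proof.* Take $w=\sigma u$, let $\sigma\to\infty$, and then let $t\to-\infty$. This gives (3). For the ramp loss, a classifier with $t\ge0$ pays at least $1/2$, and one with $t<0$ pays at least $\frac12\mu\{\langle w,x-z\rangle\le0\}$. ∎

## 3 Breakdown point

### 3.1 A remote cluster

Consider the contaminated distribution
$$
P_R=(1-\varepsilon)Q+\varepsilon\,\mathcal N(Re,I_d),\qquad\|e\|=1.
$$
For large $R$, a classifier that increases slightly along $e$ pays almost nothing for the cluster. One that decreases along $e$ pays almost $\varepsilon M/2$. As long as the first kind is cheaper, the depth increases along $e$. For the halfspace depth, this tilting idea goes back to Donoho and Gasko (1992) and Chen and Tyler (2002). We prove it for every loss, with a strict inequality (the proof is in Appendix A.2).

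**Proposition 3.1.** *Let $K\subset\mathbb R^d$ be compact, and suppose that*
$$
D_{e^+}(z|\mu)<D(z|\mu)+\varepsilon M/2\qquad\text{for all }z\in K. \tag{4}
$$
*Then, for all large $R$, we have $D(z-he|P_R)<D(z|P_R)$ for all $z\in K$ and $h>0$. In particular, the interior of $K$ contains no deepest point of $P_R$.*

The cluster needs some spread. With a point mass instead, the halfspace depth can be maximal along a whole segment that starts at the true centre.

### 3.2 The exact value

The number $\sup_zD_{e^\perp}(z|\mu)$ is the maximal depth of the clean part after projection onto $e^\perp$. The worst projection decides the breakdown point. Put
$$
m_\varepsilon=\inf_{\|e\|=1}\ \sup_z\ D_{e^\perp}\big(z\,\big|\,(1-\varepsilon)Q\big),\qquad
\varepsilon_0=\inf\{\varepsilon\in(0,1):m_\varepsilon<\varepsilon M/2\}. \tag{5}
$$

**Theorem 3.2.** *Suppose that Assumptions L and Q hold.*

1. *For every $\varepsilon\in(\varepsilon_0,1)$ there is a direction $e$ such that all deepest points of $P_R$ tend to infinity as $R\to\infty$. Hence $\varepsilon^*\le\varepsilon_0$.*
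2. *If the depth is unregularised, or if the convex hull of the support of $Q$ is $\mathbb R^d$, then $\varepsilon^*=\varepsilon_0$.*

*Proof of the first part.* The function $\varepsilon\mapsto m_\varepsilon$ is non-increasing, so $m_\varepsilon<\varepsilon M/2$ for $\varepsilon>\varepsilon_0$. For a suitable $e$ we therefore have $D_{e^+}(z|\mu)\le D_{e^\perp}(z|\mu)<\varepsilon M/2$ at every $z$. Proposition 3.1 then applies to every closed ball. ∎

The second part has to deal with arbitrary contaminations, and is proved in Appendix A.3.

**Corollary 3.3.** *Under Assumptions L and Q, every unbounded loss has $\varepsilon^*=0$, whatever $W$ and $\lambda$. Every unregularised depth satisfies*
$$
\varepsilon^*\le\frac{\alpha}{1+\alpha}\le\frac13,\qquad
\alpha=\inf_{\|e\|=1}\ \sup_z\ \inf_{u\in e^\perp,\ \|u\|=1}Q\{\langle u,x-z\rangle\le0\}.
$$
*The halfspace depth attains $\varepsilon^*=\alpha/(1+\alpha)$.*

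*Proof.* The zero classifier gives $m_\varepsilon\le\ell(0)$, so $\varepsilon_0=0$ when $M=\infty$. For a bounded loss without regularisation, Proposition 2.4 gives $m_\varepsilon\le(1-\varepsilon)M\alpha/2$, with equality for the ramp loss. Finally, $\alpha\le1/2$ because two opposite halfspaces have total mass one. ∎

For the halfspace depth, this is the population counterpart of the formula of Liu et al. (2017).

## 4 Maximum bias

**Assumption S.** The distribution $Q$ is spherically symmetric about the origin. Its one-dimensional marginal $Z$ has distribution function $F$, and a positive continuous density $p$ that is non-increasing on $[0,\infty)$.

By affine invariance, the unregularised results below extend to elliptical distributions, with the bias measured in standardised coordinates. Put $\beta=\varepsilon/(1-\varepsilon)$ and
$$
b_H(\varepsilon)=F^{-1}\Big(\frac12+\frac\beta2\Big)\quad(\varepsilon<\tfrac12),\qquad
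b_T(\varepsilon)=F^{-1}\Big(\frac12+\beta\Big)\quad(\varepsilon<\tfrac13).
$$
These are the maximum biases of the univariate median (Huber, 1964) and of Tukey's median (Chen and Tyler, 2002). Since $\ell$ is monotone, $D(z|\mu)=\Psi(\|z\|)$ for the non-increasing function
$$
\Psi(a)=\inf_{0\le\sigma\le W,\ t\in\mathbb R}\Big\{\frac{1-\varepsilon}2\,\mathbb E\,\ell(\sigma(Z+a)+t)+\frac12\ell(-t)+\lambda\sigma^2\Big\}.
$$

**Theorem 4.1.** *Under Assumptions L, Q and S,*
$$
B(\varepsilon)=\sup\{a\ge0:\Psi(0)-\Psi(a)<\varepsilon M/2\}. \tag{6}
$$
*Every rule that selects one deepest point has this same maximum bias.*

*Proof.* For any $z$ and $e$, there is a unit vector $u\in e^+$ orthogonal to $z$, because $d\ge2$. Hence $D_{e^+}(z|\mu)\le\Psi(0)$. If $a$ belongs to the set in (6), then (4) holds on the closed ball of radius $a$. By Proposition 3.1, all deepest points of $P_R$ have norm at least $a$ for large $R$. This proves the lower bound, and settles the case $M=\infty$.

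Now let $M<\infty$. We first show that $\Psi(a)=\Psi(a')$ with $a<a'$ forces $\Psi(a)=\Psi(0)$. Take a minimising sequence $(\sigma_n,t_n)$ for $\Psi(a)$. By Helly's selection theorem, we may assume that the functions $v\mapsto\ell(\sigma_nv+t_n)$ converge pointwise to a non-increasing function $g$. Then
$$
\Psi(a')\le\Psi(a)-\frac{1-\varepsilon}2\,\mathbb E[g(Z+a)-g(Z+a')].
$$
Since $p>0$, the function $g$ must be constant, equal to $\lim\ell(t_n)$. The constant classifiers $(0,t_n)$ therefore also form a minimising sequence. Their risk does not depend on $a$, so $\Psi(a)=\Psi(0)$.

If $z$ is a deepest point of $P$, then (2) gives
$$
\Psi(0)\le D(0|P)\le D(z|P)\le\Psi(\|z\|)+\varepsilon M/2.
$$
Every $a<\|z\|$ satisfies $\Psi(a)>\Psi(\|z\|)$ or $\Psi(a)=\Psi(0)$. In both cases it belongs to the set in (6). ∎

The next lemma removes the loss from the problem.

**Lemma 4.2.** *Suppose that $c=1$, or that $c>0$ and the depth is unregularised. If $a\ge0$ and*
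$$
\sup_{v\in\mathbb R}\,[F(cv)-F(v-a)]<\beta, \tag{7}
$$
*then $B(\varepsilon)\ge a$.*

*Proof.* We may assume $M<\infty$. Write $\ell(y)=\nu((y,\infty))$ for a measure $\nu$ of mass $M$. For $\sigma>0$,
$$
\mathbb E\,\ell\Big(\frac\sigma cZ+t\Big)-\mathbb E\,\ell(\sigma(Z+a)+t)
=\int\Big[F\Big(c\,\frac{y-t}\sigma\Big)-F\Big(\frac{y-t}\sigma-a\Big)\Big]d\nu(y).
$$
For $\sigma=0$ the left side vanishes. The slope $\sigma/c$ is admissible and has the same penalty as $\sigma$. Hence $\Psi(0)-\Psi(a)$ is at most $(1-\varepsilon)M/2$ times the supremum in (7). This is less than $\varepsilon M/2$, and (6) applies. ∎

### 4.1 Without regularisation

**Theorem 4.3.** *Suppose that Assumption S holds and $0<\varepsilon<1/3$. Put $s=b_T(\varepsilon)$ and $c=p(s)/p(0)$. The halfspace depth has $B(\varepsilon)=s$. All unregularised depths satisfying Assumptions L and Q have $B(\varepsilon)\ge s$ if and only if*
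$$
F(s+v)-F(s)\le F(cv)-\tfrac12\qquad\text{for all }v\ge0. \tag{C}
$$
*If $1/p$ is convex, then (C) holds for every $\varepsilon\in(0,1/3)$.*

*Proof.* For the ramp loss, $2\Psi(a)=(1-\varepsilon)F(-a)$, so (6) gives $B(\varepsilon)=s$.

Assume (C). We claim that $F(cv)-F(v-s)\le\beta$ for all $v$. Since $\beta=\frac12-F(-s)$, this reads
$$
F(cv)-\tfrac12\le F(v-s)-F(-s).
$$

- For $v\le0$, it is (C) at $-v$, by symmetry.
- For $0\le v\le s$, the left side is at most $cp(0)v=p(s)v$, and the right side is at least $p(s)v$.
- For $v\ge s$, the right side is $[F(v-s)-\frac12]+[F(s)-\frac12]$. By concavity of $F$ on $[0,\infty)$, this is at least $F(v)-\frac12$, and $c\le1$.

For $0\le a<s$, the continuous function $v\mapsto F(cv)-F(v-a)$ is thus everywhere smaller than $\beta$, and it vanishes at $\pm\infty$. So (7) holds, and $B(\varepsilon)\ge s$.

When (C) fails, Appendix A.4 constructs a loss with two steps for which $B(\varepsilon)<s$.

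Finally, let $q=1/p$ be convex, and define $y(v)$ for $v\ge0$ by $F(y(v))-\frac12=F(s+v)-F(s)$. Then $y(0)=0$, $y(v)\le s+v$, and $y'(v)=q(y(v))/q(s+v)$. The function $\log y'$ is locally Lipschitz, and almost everywhere
$$
(\log y')'(v)=p(s+v)\,[q'(y(v))-q'(s+v)]\le0.
$$
Hence $y'\le y'(0)=c$. This gives $y(v)\le cv$, which is (C). ∎

The function $1/p$ is convex for every positive log-concave density and every Student density. In particular, at the Gaussian distribution, no unregularised loss satisfying Assumption L has a smaller maximum bias than Tukey's median, at any level of contamination.

Condition (C) can fail for every given $\varepsilon<1/3$. Take
$$
Q=\pi\,\mathcal N(0,\varsigma^2I_d)+(1-\pi)\,\mathcal N(0,I_d),\qquad 0<\pi<\min(2\beta,1-2\beta),
$$
and fix $v$ with $\Phi(v)-\frac12-\beta>\pi/2$. Let $\varsigma\to0$. Then $s$ stays away from zero while $p(0)\to\infty$, so $c\to0$. The right side of (C) is therefore at most $\pi/2+o(1)$, while its left side is at least $\Phi(v)-\frac12-\beta$. For small $\varsigma$, some affine invariant depth with a monotone loss beats Tukey's median.

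### 4.2 With regularisation

The previous proof increases the slope of a classifier by the factor $1/c$. A bound on the weights forbids this, and leaves room for improvement.

**Theorem 4.4.** *Suppose that Assumption S holds and $0<\varepsilon<1/2$. Every depth satisfying Assumptions L and Q, for any $W$ and $\lambda$, has*
$$
B(\varepsilon)\ge2\,b_H(\varepsilon).
$$
*For every $\tau>0$, the loss $\ell(y)=r_\tau(y-1)$ with $W=2/b_H(\varepsilon)$ and $\lambda=0$ has $B(\varepsilon)\le(2+\tau)\,b_H(\varepsilon)$.*

*Proof.* By symmetry and unimodality, $\sup_v[F(v)-F(v-a)]=2F(a/2)-1$. This is less than $\beta$ for $a<2b_H(\varepsilon)$, so Lemma 4.2 with $c=1$ gives the lower bound.

For the upper bound, put $\gamma=b_H(\varepsilon)$. If $t\ge-1$, then $\ell(-t)=1$. If $t<-1$ and $\sigma\le2/\gamma$, then $\ell(\sigma Z+t)=1$ whenever $Z\le\gamma$. Hence $2\Psi(0)\ge(1-\varepsilon)F(\gamma)$.

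At $a=(2+\tau)\gamma$, the choice $\sigma=2/\gamma$, $t=-1-\tau$ gives $2\Psi(a)\le(1-\varepsilon)F(-\gamma)$. Therefore $\Psi(0)-\Psi(a)\ge(1-\varepsilon)\beta/2=\varepsilon/2$. Since $M=1$, (6) gives $B(\varepsilon)\le a$. ∎

This depth is Lipschitz and has convex regions, by the corresponding propositions of Castellanos and Mozharovskyi (2025). It is a smoothed version of $\frac12\inf_uP\{\langle u,x-z\rangle\le\gamma\}$, the notion of centrality used in heavy-tailed mean estimation (Lugosi and Mendelson, 2019; Hopkins, 2020). Upper bounds within a factor two of the optimal bias are also familiar for minimum-distance estimators (Donoho and Liu, 1988). Theorem 4.4 shows that for monotone loss depths this factor cannot be reduced.

### 4.3 Illustration

Table 1 evaluates the closed-form results at the standard Gaussian distribution. The values are the same in every dimension $d\ge2$.

**Table 1.** Maximum bias at $\mathcal N(0,I_d)$. Infima are over losses satisfying Assumption L.

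| $\varepsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Logistic regression depth | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Infimum without regularisation (halfspace depth) | 0.282 | 0.674 | 1.465 | $\infty$ |
| Infimum with regularisation, $2b_H$ | 0.279 | 0.637 | 1.132 | 1.935 |
| Huber's bound, $b_H$ | 0.140 | 0.319 | 0.566 | 0.967 |

## 5 A non-monotone loss

The depth of Theorem 4.4 can resist more than a third of contamination, but it is not affine invariant. By Corollary 3.3, an unregularised depth can only do so if its loss violates Assumption L. A truncated square loss suffices. It compares the distance from $z$ to a slab with the width of that slab, in the spirit of projection depths (Zhang, 2002; Zuo, 2003).

**Proposition 5.1.** *Let $0<\tau<1$ and $\ell(y)=\min\{1,(1-y)^2/\tau^2\}$. The unregularised depth is affine invariant and has convex regions. Under Assumption S, the origin is the unique deepest point of $Q$, and*
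$$
\varepsilon^*\ge\frac1{2+\tau}>\frac13.
$$

*Proof.* Affine invariance follows from that of the set of classifiers. The best constant classifier has risk $1/2$, so the depth is at most $1/2$. Any classifier with smaller risk has $w\ne0$ and $|1+t|<\tau$.

▷ **Convexity.** Let $f$ have risk below $\zeta\le1/2$ at $z$, and let $z'$ satisfy $f(z')\le f(z)=t$. Put
$$
\tilde f=1+k(f-1),\qquad k=\frac{1-t}{1-f(z')}\in(0,1].
$$
Then $\tilde f(z')=t$ and $|\tilde f-1|\le|f-1|$, so $z'$ also has depth below $\zeta$. The complement of the region $\{D\ge\zeta\}$ is thus a union of halfspaces, and the region is convex.

▷ **Centre.** Since $p>0$, we have $D(0|Q)<1/2$. This infimum is attained, because for $|1+t|\le\tau$ the risk has lower limit at least $1/2$ as $\|w\|$ tends to $0$ or $\infty$. Given $z'\ne0$, rotate a minimiser so that $f(z')<t$. Then $k<1$, and $\tilde f$ has strictly smaller risk since $p>0$.

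▷ **Breakdown.** If $|1+t|<\tau$, then $\ell(\sigma Z+t)<1$ requires $\sigma Z\in(2-2\tau,2+2\tau)$. As $p$ is non-increasing on $[0,\infty)$, this event has probability at most $\frac12\cdot\frac{2\tau}{1+\tau}$. Hence, for every contamination,
$$
D(0|P)\ge\frac{1-\varepsilon}{2(1+\tau)}.
$$
As $\|z\|\to\infty$, the classifier $x\mapsto1-2\langle z,x\rangle/\|z\|^2$ shows that $D(z|P)\le\varepsilon/2+o(1)$, uniformly in $H$. The deepest points therefore stay bounded when $\varepsilon<1/(2+\tau)$. ∎

## 6 Conclusion

**Discussion.** Under Assumptions L and Q, a bounded loss is necessary for a positive breakdown point. Without regularisation, no choice of loss raises the breakdown point above that of the halfspace depth, nor lowers its maximum bias at the Gaussian distribution. A bound on the weights, introduced to prevent overfitting, can do both, and the bias it can reach is exactly twice Huber's bound.

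**Limitations.** The results concern the deepest point at the population level, and do not describe how contamination changes the ranking of other points. They do not cover kernel or neural classifiers. Penalised intercepts, and depths that drop the penalty after minimisation, are treated only in Proposition 2.3. The value of $W$ in Theorem 4.4 depends on $\varepsilon$ and $F$. The robust losses are not convex, and we give no efficient algorithm for them.

**Outlook.** We do not know whether a non-monotone loss can have maximum bias below $2b_H$ at the Gaussian distribution, uniformly in the dimension. The same question for kernel classifiers is open as well.

## A Proofs

### A.1 Preliminaries

Fix $\varepsilon\in(0,1)$ and let $\mu=(1-\varepsilon)Q$. All weights below satisfy $\|w\|\le W$. Write $\bar w=w/(1+\|w\|)$, so that every sequence $\bar w_n$ has a convergent subsequence.

**Continuity and existence.** Uniform continuity gives $|\ell(y)-\ell(y')|\le\min\{M,\ C(1+|y-y'|)\}$ for some constant $C$. Suppose that $\ell$ is bounded or that $P$ has a mean. By dominated convergence, $\Gamma_P$ is continuous in $(z,w)$, so $D(\cdot|P)$ is upper semicontinuous. The choice $w=-z/\|z\|^{3/2}$, $t=-\|z\|^{1/2}/2$ shows that
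$$
D(z|P)\to0\qquad\text{as }\|z\|\to\infty. \tag{8}
$$
Hence deepest points exist. The same statements hold for $\mu$.

**Constant classifiers.** Put
$$
\kappa_\varepsilon=\inf_t\tfrac12[(1-\varepsilon)\ell(t)+\ell(-t)],\qquad\eta=\varepsilon\ell(0)/2,
$$
and let $\kappa_0$ be the same infimum with $\varepsilon=0$. For every closed cone $\mathcal C$,
$$
D_{\mathcal C}(z|\mu)\le\kappa_\varepsilon\le\min\{(1-\varepsilon)M/2,\ \kappa_0-\eta\}. \tag{9}
$$
The first bound on $\kappa_\varepsilon$ comes from $t\to-\infty$. For the second, by symmetry the infimum defining $\kappa_0$ can be restricted to $t\le0$, where $\ell(t)\ge\ell(0)$.

If $\ell(t)\le\eta$, then $\frac12\ell(-t)\ge\kappa_0-\eta/2\ge\kappa_\varepsilon+\eta/2$. Consequently,
$$
\limsup_n\Gamma_\mu(z_n;w_n,t_n)\le\kappa_\varepsilon
\quad\Longrightarrow\quad
\ell(t_n)>\eta\text{ eventually, and }\sup_nt_n<\infty. \tag{10}
$$

**Lemma A.1.** *Let $\mathcal C$ be a closed cone. If $z_n\to z$ and $\bar w_n\to\omega\in\mathcal C$, then for any sequence $t_n$,*
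$$
\liminf_n\Gamma_\mu(z_n;w_n,t_n)\ge D_{\mathcal C}(z|\mu).
$$
*In particular, $D_{\mathcal C}(\cdot|\mu)$ is lower semicontinuous.*

*Proof.* By (9), after passing to a subsequence, we may assume that the risks converge to a limit below $\kappa_\varepsilon$. By (10), $t_n$ is then bounded above.

If $\|\omega\|<1$, then $w_n$ converges to some $w\in\mathcal C$ with $\|w\|\le W$. Uniform continuity and dominated convergence give $\Gamma_\mu(z_n;w_n,t_n)-\Gamma_\mu(z;w,t_n)\to0$, which proves the claim.

If $\|\omega\|=1$, then $\|w_n\|\to\infty$ while the risks stay bounded, so the depth is unregularised. The classifiers tend to $-\infty$ on $\{\langle\omega,x-z\rangle<0\}$. By Fatou's lemma, the limit is at least $\frac M2\mu\{\langle\omega,x-z\rangle<0\}$. Hyperplanes have no mass, so (3) completes the proof. ∎

### A.2 A remote cluster

*Proof of Proposition 3.1.* Let $G\sim\mathcal N(0,I_d)$ and $\rho=\max_{z\in K}\|z\|$.

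**Step 1: an upper bound on the depth.** If $R_n\to\infty$ and $z_n\to z$, then
$$
\limsup_nD(z_n|P_{R_n})\le D_{e^+}(z|\mu). \tag{11}
$$
Indeed, for a fixed classifier with $\langle w,e\rangle>0$, the loss on the cluster tends to zero by dominated convergence. Such weights are dense among the admissible weights of $e^+$. By (9), (11) and compactness, for all large $R$,
$$
D(z|P_R)<\kappa_0\qquad\text{for all }z\in K. \tag{12}
$$

**Step 2: good classifiers increase along $e$.** We claim that, for all large $R$ and all $z\in K$, the infimum of $\Gamma_{P_R}(z;w,t)$ over the classifiers with $\langle w,e\rangle\le\|w\|/R$ is strictly larger than $D(z|P_R)$.

Otherwise, by (11), there are $R_n\to\infty$, points $z_n\to z$ in $K$, and classifiers with $\langle w_n,e\rangle\le\|w_n\|/R_n$, such that
$$
\limsup_n\Gamma_{P_{R_n}}(z_n;w_n,t_n)\le D_{e^+}(z|\mu). \tag{13}
$$
We may assume $\bar w_n\to\omega$, and then $\langle\omega,e\rangle\le0$. By (9) and (10), $\ell(t_n)>\eta$ eventually and $t_n$ is bounded above. The value of the classifier on the cluster is
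$$
Y_n=\langle w_n,R_ne+G-z_n\rangle+t_n.
$$

If $\langle\omega,e\rangle<0$, then $Y_n\to-\infty$ almost surely. By Fatou's lemma and Lemma A.1 with $\mathcal C=\mathbb R^d$, the risks in (13) have lower limit at least $D(z|\mu)+\varepsilon M/2$. This contradicts (4).

If $\langle\omega,e\rangle=0$, we use the bound $Y_n\le(1+\rho)\|w_n\|+\langle w_n,G\rangle+t_n$. It shows that $Y_n\le t_n$ with probability at least $\Phi(-1-\rho)$. By Lemma A.1 with $\mathcal C=e^+$, the risks have lower limit at least
$$
D_{e^+}(z|\mu)+\tfrac12\varepsilon\eta\,\Phi(-1-\rho).
$$
This contradicts (13), and proves the claim.

**Step 3: strict increase.** Fix a large $R$, a point $z\in K$ and $h>0$. By Step 2, there is a minimising sequence $(\sigma_nu_n,t_n)$ for $D(z|P_R)$ with $\sigma_n>0$, $\|u_n\|=1$ and $\langle u_n,e\rangle>1/R$. Put $g_n(v)=\ell(\sigma_nv+t_n)$. Along a subsequence, $u_n\to u$, and by Helly's theorem $g_n$ converges pointwise to a non-increasing function $g:\mathbb R\to[0,\infty]$. By monotonicity, for all $v$ outside a countable set, $v_n\to v$ implies $g_n(v_n)\to g(v)$. Since $P_R$ gives no mass to hyperplanes, Fatou's lemma yields
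$$
D(z|P_R)\ge\frac12\int g(\langle u,x-z\rangle)\,dP_R(x)+\frac12\liminf_n\ell(-t_n).
$$
The Gaussian component of $P_R$ forces $g$ to be finite everywhere. If $g$ were constant, it would equal $\lim\ell(t_n)$, and the right side would be at least $\kappa_0$. By (12), $g$ is not constant.

Replacing $z$ by $z-he$ increases the argument of $g_n$ by $h\langle u_n,e\rangle$, so no term of the risk increases. We keep only the gain on the cluster. With $V=\langle u,Re+G-z\rangle$, Fatou's lemma gives
$$
D(z|P_R)-D(z-he|P_R)\ge\frac\varepsilon2\,\mathbb E\big[g(V)-g(V+h\langle u,e\rangle)\big].
$$
The right side is positive, because $V$ has a positive density, $\langle u,e\rangle\ge1/R$, and $g$ is monotone and not constant. ∎

### A.3 No breakdown below $\varepsilon_0$

*Proof of the second part of Theorem 3.2.* Let $0<\varepsilon<\varepsilon_0$, so that $M<\infty$. For $\varepsilon'\in(\varepsilon,\varepsilon_0)$ we have
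$$
m_\varepsilon\ge m_{\varepsilon'}\ge\varepsilon'M/2>\varepsilon M/2.
$$
Suppose that $z_n$ is a deepest point of $P^{(n)}=\mu+\varepsilon H_n$, with $\|z_n\|\to\infty$ and $z_n/\|z_n\|\to e$. Let $S$ be the closed convex hull of the support of $Q$. It has interior points by Assumption Q. If $S\ne\mathbb R^d$, the depth is unregularised by hypothesis.

**Step 1: there is an interior point $z$ of $S$ with $D_{e^+}(z|\mu)>\varepsilon M/2$.** Choose $x_0$ with
$$
m:=D_{e^\perp}(x_0|\mu)>\varepsilon M/2.
$$
The function $D_{e^\perp}(\cdot|\mu)$ is constant on the line $x_0+\mathbb Re$. This line meets the interior of $S$. Otherwise, $S$ would lie on one side of a hyperplane containing the line, and (3) would give $m=0$. We may thus take $x_0$ in the interior of $S$.

Suppose first that the ray $x_0+\mathbb R_+e$ reaches the boundary of $S$ at a point $x_1$. Take $\xi\ne0$ with $\langle\xi,x-x_1\rangle\ge0$ on $S$. Then $\langle\xi,e\rangle<0$, since $x_0$ is interior. Any $w\in e^+$ can be moved into $e^\perp$ by adding a non-negative multiple of $\xi$, and this does not increase $\Gamma_\mu(x_1;w,t)$. Hence $D_{e^+}(x_1|\mu)\ge m$. By lower semicontinuity, any interior point close enough to $x_1$ will do.

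Suppose next that the ray stays in the interior, and that none of the points $x_0+ke$, $k\in\mathbb N$, will do. Then there are classifiers with $w_k\in e^+$ and
$$
\limsup_k\Gamma_\mu(x_0+ke;w_k,t_k)\le\varepsilon M/2<m\le\kappa_\varepsilon.
$$
By (10), $t_k$ is bounded above, and we may assume $\bar w_k\to\omega\in e^+$. If $\omega\in e^\perp$, these risks are at least $\Gamma_\mu(x_0;w_k,t_k)$, whose lower limit is at least $m$ by Lemma A.1. If $\langle\omega,e\rangle>0$, the classifiers tend to $-\infty$ pointwise, and the lower limit is at least $(1-\varepsilon)M/2\ge m$. Both cases are contradictory.

**Step 2: this point is eventually deeper than $z_n$.** By (2) and (8),
$$
D(z|P^{(n)})\le D(z_n|P^{(n)})\le\varepsilon M/2+o(1).
$$
Choose $(w_n,t_n)$ within $1/n$ of the infimum defining $D(z|P^{(n)})$, and assume $\bar w_n\to\omega$. Then
$$
\limsup_n\Gamma_\mu(z;w_n,t_n)<D_{e^+}(z|\mu)\le\kappa_\varepsilon\le(1-\varepsilon)M/2.
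$$
This has three consequences.

- By (10), $\ell(t_n)>\eta$ eventually.
- By Lemma A.1, $\langle\omega,e\rangle<0$.
- The ratio $t_n/(1+\|w_n\|)$ is bounded below. Otherwise, a subsequence of the classifiers would tend to $-\infty$ pointwise, and their risks would have lower limit at least $(1-\varepsilon)M/2$.

Now use the same $(w_n,t_n)$ at $z_n$. This adds the constant $\langle w_n,z-z_n\rangle$ to the classifier, and $\langle\bar w_n,z-z_n\rangle\to+\infty$. For large $n$, the loss on $H_n$ does not increase. The new classifiers tend to $+\infty$ pointwise, so the term of the risk coming from $\mu$ tends to zero. At $z$, that term was at least
$$
\tfrac12(1-\varepsilon)\,\eta\,HD(z|Q),
$$
which is positive because $z$ is interior to $S$. The other terms of (1) are unchanged. Hence $D(z_n|P^{(n)})<D(z|P^{(n)})$ for large $n$, a contradiction. So $B(\varepsilon)<\infty$. ∎

### A.4 A loss that beats the halfspace depth when (C) fails

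*End of the proof of Theorem 4.3.* Suppose that, for some $v>0$,
$$
\Delta:=F(s+v)-F(s)-F(cv)+\tfrac12>0.
$$
Put $\theta=p(0)/(v\,p(cv))$. For small $\delta,\tau>0$, consider
$$
\ell(y)=r_\tau(y-\delta/2)+\delta\theta\,r_\tau(y+v+\delta/2).
$$
This loss satisfies Assumption L, with $M=1+\delta\theta$.

**Bounds on $\Psi$.** If $t\ge-\delta/2$, then $\ell(-t)\ge1$. If $t<-\delta/2$, then
$$
\ell(\sigma Z+t)\ge\mathbf 1\{\sigma Z\le\delta\}+\delta\theta\,\mathbf 1\{\sigma Z\le-v\}.
$$
Writing $x=1/\sigma$, we obtain
$$
2\Psi(0)\ge(1-\varepsilon)\inf_{x>0}\big[F(\delta x)+\delta\theta F(-vx)\big]. \tag{14}
$$
The infimum is at most one, so the cases $t\ge-\delta/2$ and $\sigma=0$ are covered. In the other direction, the choice $\sigma=1$, $t=-\delta/2-\tau$ gives
$$
2\Psi(a)\le(1-\varepsilon)\big[F(\delta+2\tau-a)+\delta\theta F(-v+2\tau-a)\big]. \tag{15}
$$

**Comparison at $a=s$ and $\tau=0$.** Subtract the bracket in (15) and the number $(1+\delta\theta)\beta$ from the bracket in (14), and divide by $\delta$. The result is
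$$
\chi_\delta(x)=\frac{F(\delta x)-\frac12}{\delta}-\frac{F(\delta-s)-F(-s)}{\delta}+\theta\big[F(s+v)-F(s)-F(vx)+\tfrac12\big].
$$
As $\delta\to0$, it converges uniformly on bounded sets to
$$
\chi(x)=p(0)x-p(s)+\theta\big[F(s+v)-F(s)-F(vx)+\tfrac12\big].
$$
The function $\chi$ is convex on $[0,\infty)$, and $\chi'(c)=0$ by the choice of $\theta$. Its minimum is therefore $\chi(c)=\theta\Delta>0$. For $x\ge x_*:=2+\theta/p(0)$,
$$
\chi_\delta(x)\ge\frac{F(\delta x_*)-\frac12}{\delta}-p(0)-\frac\theta2,
$$
and the right side tends to $p(0)+\theta/2>0$. Hence $\inf_{x>0}\chi_\delta(x)>0$ for small $\delta$.

Fix such a $\delta$. By (14), (15) and the continuity of $F$, there are $\tau>0$ and $a\in(0,s)$ such that
$$
2\Psi(0)-2\Psi(a)>(1-\varepsilon)(1+\delta\theta)\beta=\varepsilon M.
$$
Theorem 4.1 gives $B(\varepsilon)\le a<s$. ∎
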